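# Approximate Cross-Validation with Low-Rank Data by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate cross-validation (ACV) replaces many refits of a model with one fit and some linear algebra. In high dimensions even the linear algebra is costly. Stephenson, Udell and Broderick (2020) reduce this cost with a low-rank Hessian, and their main theorem bounds the resulting error. We give a short, self-contained proof of that theorem. Our first observation is that exact leave-one-out prediction and its approximations are all governed by one function of a matrix, $A\mapsto x^TA^{-1}x$. Our second is that one inequality for this function, obtained by completing a square, controls every source of error. The printed theorem needs two repairs, one to a normalization and one to the formula for a Lipschitz constant, and we show that it is false without them. We prove all three parts of the repaired theorem, with no added hypotheses and with sharper inequalities.

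## 1 Introduction

Leave-one-out cross-validation (LOOCV) assesses a model by fitting it once for each of $N$ datapoints. ACV methods instead extrapolate from the full-data fit (Beirami et al., 2017; Giordano et al., 2019; Rad and Maleki, 2020), at the price of inverting a $D\times D$ Hessian. For generalized linear models (GLMs), Stephenson, Udell and Broderick (2020), henceforth SUB, avoid this inversion with a rank-$K$ Nyström approximation. Their Theorem 1 gives the error of the algorithm, its running time, and the time needed to evaluate the error bounds.

SUB's proof combines five separately argued estimates. These control the movement of the optimum, the error of a Newton step, the gap between that step and the infinitesimal jackknife, the Nyström error, and a final truncation. Appendix B reviews these arguments and related work.

We use two ingredients in their place. First, exact LOOCV is itself a Newton step with an averaged Hessian, a device we take from Rad and Maleki (2020). Every error term then comes from comparing $x^TA^{-1}x$ at two matrices. Second, one inequality (Lemma 1) makes all of these comparisons. It also gives the sign of the low-rank error, which settles a case left implicit in the original proof and improves the jackknife bound.

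The statement printed in SUB is false if read literally, so no proof can establish it word for word. Section 3 specifies the repairs, and Section 6 gives counterexamples to the printed version.

## 2 Background: the Newton step and the infinitesimal jackknife

Let $X\in\mathbb R^{N\times D}$ have rows $x_1^T,\dots,x_N^T$, with responses $y_1,\dots,y_N$. Let $\hat\theta$ minimize

$$
F(\theta):=\frac1N\sum_{m=1}^N f(x_m^T\theta,y_m)+\frac\lambda2\|\theta\|^2. \tag{1}
$$

Deleting the $n$th summand gives $F_{\setminus n}$, with minimizer $\hat\theta_{\setminus n}$. As SUB's bounds require, $\lambda>0$ and $f$ is convex and three times differentiable in its first argument. Every Hessian of $F$ or $F_{\setminus n}$ is therefore $\succeq\lambda I$. Norms are Euclidean for vectors and spectral for matrices.

Write $\hat D^{(k)}_n$ for the $k$th derivative of $f(\cdot,y_n)$ at $x_n^T\hat\theta$, and set

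$$
g_n:=\frac{\hat D^{(1)}_n}{N},\qquad w_n:=\frac{\hat D^{(2)}_n}{N}\ge0,\qquad B:=\sum_{m=1}^N w_mx_mx_m^T,\qquad H:=\nabla^2F(\hat\theta)=B+\lambda I .
$$

With $Q_n:=x_n^TH^{-1}x_n$ and $\psi_n(t):=t/(1-w_nt)$, the Newton step (NS) and infinitesimal jackknife (IJ) estimates of $x_n^T\hat\theta_{\setminus n}$ are

$$
x_n^T\mathrm{NS}_{\setminus n}=x_n^T\hat\theta+g_n\psi_n(Q_n),\qquad x_n^T\mathrm{IJ}_{\setminus n}=x_n^T\hat\theta+g_nQ_n. \tag{2}
$$

Appendix A derives the NS formula.

## 3 Methodology

We recall SUB's algorithm, state the theorem, and then compare it with the printed version.

> **Algorithm 1** (SUB, Algorithms 1 and 2). The inputs are the data, $\hat\theta$, $\lambda$, and a rank $K\ge1$.
>
> 1. Draw $\mathcal E\in\mathbb R^{D\times K}$ with independent standard normal entries.
> 2. Let $\Omega$ be an orthonormal basis for the range of $\operatorname{diag}(1/H_{dd})\,X^TX\mathcal E$.
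> 3. Set $\tilde H:=\lambda I+B\Omega(\Omega^TB\Omega)^{+}\Omega^TB$, where ${}^+$ denotes the pseudoinverse.
> 4. For each $n$, set $\tilde Q_n:=\min\big\{x_n^T\tilde H^{-1}x_n,\ \|x_n\|^2/(\lambda+w_n\|x_n\|^2)\big\}$.
> 5. Return $x_n^T\widetilde{\mathrm{NS}}_{\setminus n}$ or $x_n^T\widetilde{\mathrm{IJ}}_{\setminus n}$, defined by (2) with $\tilde Q_n$ in place of $Q_n$.
>
> All $D\times D$ matrices are kept in factored form.

The bounds involve three quantities. Let $P$ be the orthogonal projection onto the range of $H\Omega$. Following SUB, put

$$
\eta_n:=\frac{\|x_n-Px_n\|^2}{\lambda},\qquad E_n:=\max_{\pm}\big|\psi_n(\tilde Q_n\pm\eta_n)-\psi_n(\tilde Q_n)\big|, \tag{3}
$$

with $E_n=\infty$ if an argument is a pole of $\psi_n$. The third quantity is a *local Lipschitz constant* of the Hessian, meaning any $M_n\ge0$ such that

$$
\|\nabla^2F_{\setminus n}(\theta)-\nabla^2F_{\setminus n}(\hat\theta)\|\le M_n\|\theta-\hat\theta\|\quad\text{for all $\theta$ on the segment }[\hat\theta,\hat\theta_{\setminus n}]. \tag{4}
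$$

Let $r_n:=|g_n|\|x_n\|/\lambda$. We will see that (4) holds whenever

$$
M_n\ge\frac1N\sum_{m\ne n}c_{mn}\|x_m\|^3,\qquad c_{mn}:=\sup\big\{|f'''(z,y_m)|:\ |z-x_m^T\hat\theta|\le r_n\|x_m\|\big\}. \tag{5}
$$

This condition involves only the full-data fit. The following theorem is proved in Appendix C.3.

**Theorem 1.** **(1) Accuracy:** *Let $M_n$ satisfy (4); in particular, (5) suffices. For every draw of $\mathcal E$ and every $n$,*

$$
\big|x_n^T\widetilde{\mathrm{NS}}_{\setminus n}-x_n^T\hat\theta_{\setminus n}\big|\le\frac{M_n|\hat D^{(1)}_n|^2\|x_n\|^3}{2N^2\lambda^3}+\frac{|\hat D^{(1)}_n|E_n}{N}, \tag{6}
$$

$$
\big|x_n^T\widetilde{\mathrm{IJ}}_{\setminus n}-x_n^T\hat\theta_{\setminus n}\big|\le\frac{M_n|\hat D^{(1)}_n|^2\|x_n\|^3}{2N^2\lambda^3}+\max\left\{\frac{|\hat D^{(1)}_n|\hat D^{(2)}_n\|x_n\|^4}{N^2\lambda^2},\ \frac{|\hat D^{(1)}_n|\eta_n}{N}\right\}. \tag{7}
$$

**(2) Cost of the algorithm:** *Algorithm 1 takes $O(NDK+K^3)$ operations.*

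**(3) Cost of the bounds:** *For logistic and Poisson regression, a valid $M_n$ and the right sides of (6) and (7) can be evaluated in $O(DK)$ operations per datapoint, with shared work spread over the $N$ datapoints. The same holds whenever $|f'''(z,y_m)|\le h(|z|)$ for all $z$ and $m$, where $h$ is nondecreasing and can be evaluated in constant time.*

SUB's two inequalities follow by weakening (6) and (7): drop the factor $1/2$, drop the divisor $N$ under $E_n$ and $\eta_n$, and replace the maximum by a sum. The definitions that enter them differ from the printed ones in two respects.

**Normalization.** SUB write $\hat D^{(2)}_n$ in place of $w_n=\hat D^{(2)}_n/N$ in $B$, in $\psi_n$ (hence in $E_n$), and in step 4. The factor $1/N$ is needed for $B+\lambda I$ to be the Hessian of (1) and for (2) to be a Newton step. The theorem itself forces this reading. For squared loss with $D=K=1$ and $X\neq0$, its NS bound is zero, so the estimate must be exact.

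**The Lipschitz constant.** SUB's formula for the local Lipschitz constant is

$$
M_n^{\mathrm{SUB}}:=\Big(\frac1N\sum_{m\ne n}\|x_m\|^2\Big)\max\big\{|f'''(z,y_n)|:\ |z|\le|x_n^T\hat\theta|+r_n\|x_n\|\big\}. \tag{8}
$$

It omits a factor $\|x_m\|$ from the chain rule. It also differentiates the deleted loss, whereas $F_{\setminus n}$ contains only the retained losses. Formula (5) corrects both points, and it can be larger than (8). SUB's argument uses (8) as a constant satisfying (4). Whenever (8), or even twice (8), does satisfy (4), Theorem 1 gives their inequalities with their own constant.

## 4 Accuracy of exact ACV

For the rest of the proof we fix $n$ and abbreviate $x=x_n$, $g=g_n$, $w=w_n$ and $\psi=\psi_n$. For a symmetric matrix $A\succeq\lambda I$, define

$$
q(A):=x^TA^{-1}x .
$$

**Lemma 1.** *Let $A,C\succeq\lambda I$ be symmetric. For every vector $u$,*

$$
q(A)-q(C)\le u^T(C-A)u+\frac{\|x-Au\|^2}{\lambda}. \tag{9}
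$$

*In particular, for $\epsilon\ge0$,*

$$
C\preceq A+\epsilon I\quad\Longrightarrow\quad q(A)-q(C)\le\frac{\epsilon\|x\|^2}{\lambda^2}. \tag{10}
$$

*Proof.* Completing the square gives

$$
q(A)=2x^Tu-u^TAu+(x-Au)^TA^{-1}(x-Au).
$$

Subtract the same identity for $C$, and use $A^{-1}\preceq I/\lambda$ and $C^{-1}\succeq0$. This proves (9). For (10), take $u=A^{-1}x$, whose norm is at most $\|x\|/\lambda$. ∎

The case $\epsilon=0$ says that $q$ is nonincreasing. To apply the lemma to exact LOOCV, we average the Hessian between the two optima:

$$
\delta:=\hat\theta_{\setminus n}-\hat\theta,\qquad \bar H:=\int_0^1\nabla^2F_{\setminus n}(\hat\theta+s\delta)\,ds\ \succeq\ \lambda I .
$$

**Lemma 2.** *We have $x^T\hat\theta_{\setminus n}=x^T\hat\theta+g\,q(\bar H)$ and $\|\delta\|\le r_n$. If $M_n$ satisfies (4), then also*

$$
|q(\bar H)-\psi(Q_n)|\le\frac{M_nr_n\|x\|^2}{2\lambda^2},\qquad 0\le\psi(Q_n)-Q_n\le\frac{w\|x\|^4}{\lambda^2}. \tag{11}
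$$

The first bound compares LOOCV with NS, and the second compares NS with IJ. Both are instances of (10); see Appendix C.1.

## 5 Accuracy of the approximate quadratic forms

It remains to compare $\tilde Q_n$ with $Q_n=q(H)$. Both entries of the minimum in step 4 are values of $q$ at matrices below $H$, so the algorithm can only overestimate $Q_n$. Inequality (9) says by how much.

**Lemma 3.** *For any choice of $\Omega$, we have $0\le\tilde Q_n-Q_n\le\eta_n$ and $w\tilde Q_n<1$.*

The proof is in Appendix C.2. The sign of the error is useful twice. For NS, the interval $[\tilde Q_n-\eta_n,\tilde Q_n+\eta_n]$ may contain the pole of $\psi$, in which case its endpoints do not bound $\psi$ across it. Lemma 3 places $Q_n$ in the left half, which contains no pole.

For IJ, Lemmas 2 and 3 show that the low-rank approximation shifts the estimate in the direction of NS, though it may overshoot. The two errors offset each other, which gives the maximum in (7). This also suggests a reason for the observation in SUB's Appendix B that low-rank IJ sometimes beats exact IJ.

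## 6 Examples

Both examples have $N=2$ and $D=K=1$, and both leave out $n=1$. Almost surely $\tilde H=H$ and $\eta_1=E_1=0$.

**The printed bounds fail for Poisson regression.** Take $f(z,y)=e^z-yz$, $(x_1,y_1)=(1,101)$, $(x_2,y_2)=(100,0)$ and $\lambda=5000$. Then $\hat\theta=0$, $\hat D_1^{(1)}=-100$, $\hat D_1^{(2)}=1$ and $H=10000.5$. The NS and IJ estimates are $-50/10000$ and $-50/10000.5$.

The number $z=100\,\hat\theta_{\setminus1}$ solves $e^z+z=0$. Since $e^{-0.55}>0.55$, we have $\hat\theta_{\setminus1}<-0.0055$, and both errors exceed $5\cdot10^{-4}$. But $M_1^{\mathrm{SUB}}=5000e^{0.01}$, so the printed bounds are $10^{-4}e^{0.01}$ and $10^{-4}e^{0.01}+10^{-6}$. Both are below $1.1\cdot10^{-4}$.

The failure does not depend on the normalization. If any of the factors $1/N$ restored in Section 3 are omitted, both estimates remain at least $-50/9999.5$, and the errors still exceed $4\cdot10^{-4}$.

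**The retained losses matter, and the factor $1/2$ is sharp.** Take $x_1=x_2=1$, $f(z,y_1)=-z$ and $f(z,y_2)=e^z$, and write $\mu=2\lambda$. Then $\hat\theta=0$, and both estimates equal $-1/(1+\mu)$. The exact value $t=\hat\theta_{\setminus1}$ solves $e^t+\mu t=0$, so both errors equal

$$
\frac{e^t-1-t}{1+\mu}>0 .
$$

The printed bounds are zero, because the deleted loss is linear. As $\mu\to\infty$ we have $t\sim-1/\mu$, so the error is asymptotic to $1/(2\mu^3)$. Equality in (5) gives $M_1=e^{1/\mu}/2$, and the right sides of (6) and (7) are then $e^{1/\mu}/(2\mu^3)$. The coefficient $1/2$ in Theorem 1 therefore cannot be lowered.

## 7 Conclusions

Once exact LOOCV is written with an averaged Hessian, the errors of ACV and of its low-rank approximation can be bounded in the same way. One completed square handles both. The accuracy proof uses nothing about how $\Omega$ is chosen, so (6) and (7) hold for any other Nyström sketch as well.

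## Appendix A: Derivation of $x_n^T\mathrm{NS}_{\setminus n}$

For symmetric $A\succeq\lambda I$ we have $(A+wxx^T)A^{-1}x=(1+wq(A))\,x$. Multiplying on the left by $x^T(A+wxx^T)^{-1}$ gives the scalar Sherman–Morrison formula

$$
q(A+wxx^T)=\frac{q(A)}{1+wq(A)}. \tag{12}
$$

Let $H_{\setminus n}:=\nabla^2F_{\setminus n}(\hat\theta)=H-wxx^T$. Taking $A=H_{\setminus n}$ in (12) shows that $wQ_n<1$ and

$$
q(H_{\setminus n})=\psi(Q_n). \tag{13}
$$

Since $\nabla F_{\setminus n}(\hat\theta)=-gx$, a Newton step on $F_{\setminus n}$ from $\hat\theta$ lands at $\hat\theta+gH_{\setminus n}^{-1}x$. By (13), its inner product with $x$ is the expression in (2).

## Appendix B: Previous ACV theory

SUB's is the only earlier proof of the full theorem that we know. Its treatment of exact ACV follows Wilson et al. (2020). One strong convexity argument bounds $\|\delta\|$. A second, applied to a quadratic surrogate and followed by a Taylor expansion, bounds the NS error. The gap between NS and IJ is quoted from a lemma of Wilson et al. The low-rank part then uses an operator norm restricted to a subspace, and the truncation uses an eigenvector argument. In our proof the first of these five estimates is read off from the identity $\bar H\delta=gx$, and the other four are substitutions into Lemma 1. The algorithm, the quantities $\eta_n$ and $E_n$, and the idea of exploiting $\tilde H\Omega=H\Omega$ are all due to SUB.

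Our tools are individually well known. Rad and Maleki (2020) analyze the Newton step through the mean-value form of the leave-one-out equation. The completed square is the classical variational formula for $x^TA^{-1}x$, which also underlies conjugate gradients (Hestenes and Stiefel, 1952). The projection form of the Nyström approximation, which gives $\tilde H\preceq H$, is recorded by Frangella et al. (2023, Section 2.1). Koh et al. (2019) show that IJ underestimates the Newton correction. The factor $1/2$ appears in the Newton bound of Wilson et al. under a global Lipschitz assumption. Our contributions are the reduction of the whole accuracy statement to (9) and the repair of that statement.

Later work sharpens the two halves of the problem separately. Rubinstein and Hopkins (2026) analyze exact NS and IJ under local curvature assumptions. Frangella et al. (2023, Proposition 3.1) bound the error of a regularized Nyström inverse in operator norm, rather than datapoint by datapoint. We use neither result.

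## Appendix C: Proofs from Sections 3 to 5

### C.1 Proving accuracy of exact ACV (Lemma 2)

By the fundamental theorem of calculus and the optimality of $\hat\theta_{\setminus n}$ and $\hat\theta$,

$$
\bar H\delta=\nabla F_{\setminus n}(\hat\theta_{\setminus n})-\nabla F_{\setminus n}(\hat\theta)=gx .
$$

Hence $x^T\delta=g\,q(\bar H)$ and $\|\delta\|\le|g|\|x\|/\lambda=r_n$. Next, (4) and $H=H_{\setminus n}+wxx^T$ give

$$
\|\bar H-H_{\setminus n}\|\le\int_0^1M_ns\|\delta\|\,ds\le\frac{M_nr_n}{2},\qquad H_{\setminus n}\preceq H\preceq H_{\setminus n}+w\|x\|^2I .
$$

Apply (10) to each of these two pairs of matrices, in both orders. Since $q(H_{\setminus n})=\psi(Q_n)$ by (13), the result is (11). ∎

### C.2 Proving accuracy of $\tilde Q_n$ (Lemma 3)

Let $Z$ have rows $\sqrt{w_m}\,x_m^T$, so that $B=Z^TZ$. The orthogonal projection onto the range of $Z\Omega$ is $\Pi=Z\Omega(\Omega^TB\Omega)^+\Omega^TZ^T$. Thus

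$$
\tilde H=\lambda I+Z^T\Pi Z,\qquad\text{and so}\qquad \lambda I\preceq\tilde H\preceq H,\qquad\tilde H\Omega=H\Omega. \tag{14}
$$

By (12), $\tilde Q_n=\min\{q(\tilde H),\,q(\lambda I+wxx^T)\}$. Both matrices are $\preceq H$, so (10) gives $\tilde Q_n\ge Q_n$.

Now choose $u$ in the range of $\Omega$ with $Hu=Px$. Then $\tilde Hu=Px$ too, and (9) with $A=\tilde H$ and $C=H$ gives

$$
\tilde Q_n-Q_n\le q(\tilde H)-q(H)\le\|x-Px\|^2/\lambda=\eta_n .
$$

Finally, $w\tilde Q_n\le w\|x\|^2/(\lambda+w\|x\|^2)<1$. ∎

### C.3 Proof of Theorem 1

**Accuracy.** By Lemma 2, the NS and IJ errors are $|g|\,|\psi(\tilde Q_n)-q(\bar H)|$ and $|g|\,|\tilde Q_n-q(\bar H)|$. We apply the triangle inequality through $\psi(Q_n)$ in both. By (11),

$$
|g|\,|\psi(Q_n)-q(\bar H)|\le\frac{M_ng^2\|x\|^3}{2\lambda^3},
$$

which is the first term of (6) and (7).

For NS, Lemma 3 puts $\tilde Q_n-\eta_n\le Q_n\le\tilde Q_n$ in the interval $\{t:wt<1\}$, where $\psi$ is increasing. Hence

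$$
0\le\psi(\tilde Q_n)-\psi(Q_n)\le\psi(\tilde Q_n)-\psi(\tilde Q_n-\eta_n)\le E_n ,
$$

which gives (6).

For IJ, both $\tilde Q_n-Q_n$ and $\psi(Q_n)-Q_n$ are nonnegative, so their distance is at most the larger of the two. Lemmas 2 and 3 then give

$$
|\tilde Q_n-\psi(Q_n)|\le\max\{\eta_n,\ w\|x\|^4/\lambda^2\},
$$

and (7) follows.

To see that (5) implies (4), take $\theta\in[\hat\theta,\hat\theta_{\setminus n}]$. Since $\|\theta-\hat\theta\|\le\|\delta\|\le r_n$, the mean value theorem gives

$$
|f''(x_m^T\theta,y_m)-\hat D^{(2)}_m|\le c_{mn}\|x_m\|\,\|\theta-\hat\theta\| .
$$

Multiply by $\|x_mx_m^T\|/N=\|x_m\|^2/N$ and sum over $m\ne n$.

**Cost of the algorithm.** We count exact arithmetic operations, with unit cost for a normal draw or a scalar function evaluation. All $g_m$, $w_m$, $\|x_m\|$ and $H_{dd}$ together cost $O(ND)$. The product $X^T(X\mathcal E)$ costs $O(NDK)$ and has rank $k\le\min\{N,D,K\}$.

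Gram–Schmidt, discarding dependent columns, then produces $\Omega$ and an orthonormal basis $U$ for the range of $Z\Omega$ in $O(NDK)$ operations. Forming $W:=Z^TU$ has the same cost. By (14), $\tilde H=\lambda I+WW^T$, and multiplying out verifies the Woodbury identity

$$
\tilde H^{-1}=\lambda^{-1}\big(I-W(\lambda I+W^TW)^{-1}W^T\big).
$$

The inner inverse is computed once, in $O(Dk^2+k^3)$ operations. Each $\tilde Q_n$ then costs $O(DK)$. The total is $O(NDK+K^3)$.

**Cost of the bounds.** An orthonormal basis for the range of $H\Omega=Z^T(Z\Omega)+\lambda\Omega$ costs $O(NDK)$ once. After that, each $\eta_n$ costs $O(DK)$ and each $E_n$ costs $O(1)$.

Let $R:=\max_m\|x_m\|$. The following choices satisfy (5):

| Loss | Third derivative | $M_n$ |
|---|---|---|
| Logistic | $\lvert f'''\rvert\le1/4$ | $\frac1{4N}\sum_{m\ne n}\lVert x_m\rVert^3$ |
| Poisson | $f'''=e^z$ | $\frac1N e^{Rr_n}\sum_{m\ne n}e^{x_m^T\hat\theta}\lVert x_m\rVert^3$ |
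| General | $\lvert f'''\rvert\le h(\lvert z\rvert)$ | $\frac1N h\big(\max_m\lvert x_m^T\hat\theta\rvert+Rr_n\big)\sum_{m\ne n}\lVert x_m\rVert^3$ |

The maxima and the sums over all $m$ cost $O(ND)$ once. Each $M_n$ then costs $O(1)$, by subtracting the $n$th term. All $N$ bounds therefore cost $O(NDK)$, which is $O(DK)$ per datapoint. ∎
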